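# Exact Total Flow Analysis of Fully Loaded FIFO Networks with Unknown Propagation Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total Flow Analysis (TFA) bounds the delays of a FIFO network by a fixpoint that depends neither on cuts nor on propagation delays, but it can diverge on stable networks. We look for the best bound that holds for all propagation delays. The model is fluid, with leaky-bucket sources and min-plus rate-latency service curves of positive latency. We give a new fixpoint, computed by one linear program of polynomial size, that is valid at every load up to one and never worse than TFA without line shaping. When the guaranteed rate of every server equals the total rate of its flows, it is exact on every topology: it gives the supremum of the per-server and end-to-end queuing delays over all trajectories and propagation delays. On locally tree-like networks, such as tandems and trees, it is then exact for each fixed choice of propagation delays. We also decide in polynomial time, for given routes and flow rates, whether loads strictly below one always guarantee delay bounds that are independent of the propagation delays.

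**Index Terms.** Network calculus, FIFO, cyclic dependencies, worst-case delay, stability, Total Flow Analysis.

## 1 Introduction

A time-sensitive network is certified by bounding the queuing delay of each of its flows. When the flows of a class share FIFO queues, a standard tool is TFA [2], [3]. It bounds the delay at each server from the incoming bursts, and the bursts from the upstream delays. With cyclic dependencies this is a fixpoint problem. Plassart and Le Boudec [1] proved that its solution is the same for all cuts and all update orders, and that it is valid whatever the propagation delays are.

They also point out that divergence of TFA does not tell whether the network is unstable. This leaves three questions. What is the best bound that any analysis can give without knowing the propagation delays? Can it be computed efficiently? For which routes and rates is it finite as soon as every server is faster than its traffic?

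We answer the first two questions for *fully loaded* networks, where each server guarantees exactly the total rate of its flows. We answer the third for all routes and rates.

The answers come from one observation: a bit that was delayed upstream cannot also find the largest possible burst in front of it. We express this as a linear inequality and obtain a cut-free algorithm, LagTFA. For the converse, we construct trajectories in which the network itself carries out the iterations of LagTFA.

Our contributions are the following.

- LagTFA is valid at every load up to one, is solved by one polynomial-size linear program, and is never worse than TFA without line shaping (Theorem 1).
- At full load, it computes the exact worst-case delays over all propagation delays, and it diverges only if no finite bound exists. This holds on any topology, for unicast and multicast flows, and for any line rates above the loads. On locally tree-like networks it holds for each fixed vector of propagation delays, including zero (Theorem 2).
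- A number $\kappa$, which depends only on routes and flow rates, determines when bounds independent of the propagation delays exist. They exist up to and including full load if $\kappa<1$, and at all loads strictly below one if $\kappa=1$. They fail at all loads close to one if $\kappa>1$. The three cases can be distinguished in polynomial time (Theorem 3).
- Every unicast ring is stable even at full load. For uniform traffic on regular graphs we obtain the full-load worst case in closed form (Section 8).

All results are for the fluid model. The lower bounds use the min-plus definition of a service curve, and we do not claim them for strict service curves. Below full load, we do not claim that the bounds are exact for the given traffic.

Section 2 gives the model and Section 3 reviews earlier work. Section 4 defines LagTFA and proves its validity, Section 5 proves exactness, and Section 6 treats stability. Section 7 collects the facts on fixpoints used in these sections. Section 8 gives examples.

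## 2 System Model

### 2.1 FIFO Network

There are $n$ servers and finitely many flows. The *route* of a flow is a directed tree, and is a path if the flow is unicast. It starts at a source and ends at one or several sinks, all private to the flow. Its other nodes are distinct servers. The graph induced by flows is the union of the routes and may contain cycles. Each edge $\ell$ has a constant propagation delay $p_\ell\ge0$. At most $h$ servers lie between a source and any of its sinks.

Flow $f$ has rate $r_f>0$ and burstiness $b_f\ge0$. Every server is crossed by some flow with $b_f>0$. Server $j$ has rate $R_j$ and latency $T_j>0$, and $\rho_j$ is the total rate of its flows. We assume local stability, $R_j\ge\rho_j$. The network is *fully loaded* if $R_j=\rho_j$ for all $j$.

For the source $v$ of $f$, put $\rho_v=r_f$. Each source or server $v$ has a line rate $c_v\in(\rho_v,\infty]$.

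Let $O_{f,v}(t)$ be the amount of flow $f$ that has left node $v$ by time $t$. These functions are continuous, nondecreasing, and zero for $t\le0$. If $v$ precedes $j$ on the route of $f$, the arrivals at $j$ are $A_{f,j}(t)=O_{f,v}(t-p_{(v,j)})$. We write $O_f$ for the output of the source of $f$, and $A_j,O_j$ for the sums over the flows at server $j$. The functions form a *trajectory* if the following hold.

- **(M1) Sources.** $O_f(t)-O_f(s)\le b_f+r_f(t-s)$ for $s\le t$.
- **(M2) FIFO.** For each server $j$ and each $t$, there is $u\le t$ with $O_{f,j}(t)=A_{f,j}(u)$ for all flows $f$ at $j$.
- **(M3) Service.** For each server $j$ and each $t$, there is $s\le t$ with $O_j(t)\ge A_j(s)+R_j(t-s-T_j)^+$.
- **(M4) Line shaping.** The total output of node $v$ is $c_v$-Lipschitz. This is void if $c_v=\infty$.

### 2.2 Worst-Case Delays and Stability

In a trajectory, the delay at server $j$ is the infimum of the $D\ge0$ such that $O_j(t)\ge A_j(t-D)$ for all $t$. The delay at a sink $e$ of flow $f$ is the infimum of the $D\ge0$ such that $A_{f,e}(t)\ge O_f(t-P-D)$ for all $t$, where $P$ is the propagation delay from the source to $e$. Thus the delay at a sink is the end-to-end queuing delay.

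For a server or sink $j$, let $D_j(p)$ be the supremum of its delay over all trajectories, and let
$$D_j^*=\sup_p D_j(p).$$
The network is *stable* for $p$ if $D_j(p)<\infty$ at all servers. It is *uniformly stable* if $D_j^*<\infty$ at all servers. By definition, $D_j^*$ is the best bound available to an analysis that does not use $p$.

### 2.3 Notation List

- A *root* is a server or a sink.
- A *segment* is a directed path with at least one edge that is contained in some route. The total rate of the flows whose routes contain the segment $\sigma$ is $\rho(\sigma)$.
- $\mathcal T_j$ is the set of segments that end at root $j$. Each flow contributes at most $h+1$ of them.
- If $\sigma\in\mathcal T_j$ starts at server $k$ and $\pi\in\mathcal T_k$, then $\pi\sigma$ is the concatenated walk. It need not be a segment. $\mathcal W_j$ is the set of all these walks together with $\mathcal T_j$.
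- $p(w)$ is the total propagation delay along a walk $w$.
- For a vector $d\ge0$ indexed by $\mathcal T_j$, and for $\sigma\in\mathcal T_j$ starting at server $k$,
$$|d|=\sum_{\pi\in\mathcal T_j} d_\pi,\qquad \Lambda_j(d)=\sum_{\pi\in\mathcal T_j}\rho(\pi)d_\pi,\qquad \Lambda_\sigma(d)=\sum_{\pi\in\mathcal T_k:\ \pi\sigma\in\mathcal T_j}\rho(\pi)\,d_{\pi\sigma}.$$
- Vector inequalities, including strict ones, hold in every coordinate. For $F:\mathbb R_+^n\to\mathbb R_+^n$, we put $\mathrm{Low}(F)=\{y\ge0: y\le F(y)\}$.

The network is *locally tree-like* if, for every root $j$ and every $\sigma\in\mathcal T_j$, no other walk of $\mathcal W_j$ starts at the same node as $\sigma$. Unicast tandems and trees are locally tree-like, and so are unicast rings with $n\ge2h-1$.

## 3 State of the Art

### 3.1 Upper Bounds and Exact Methods

Without line shaping, TFA solves
$$D_j=T_j+\frac1{R_j}\sum_{f\text{ at }j}\Big(b_f+r_f\sum_{k\text{ before }j\text{ on }f}D_k\Big).\tag{1}$$
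The versions in [1], [3] also account for line shaping and packetization. Bouillard [4] gives a polynomial-size linear program for FIFO trees and extends it to cyclic networks by cutting them. Scheffler [5] adds shaping to the least-upper-delay-bound method for feed-forward networks. These methods give upper bounds.

Exact FIFO delays are known for sink trees [6]. For feed-forward networks without shaping, at any load, Bouillard and Stea [7] compute them with a mixed-integer program of exponential size. Under arbitrary multiplexing with strict service curves, which is a different model, trees can be solved in polynomial time [8]. We know of no earlier polynomial exact method for FIFO tandems with arbitrary flows, even at full load, nor of any exact method for general FIFO networks with cycles.

### 3.2 Stability

Rings are stable at loads below one [8], [9], [10]. Sufficient conditions for general FIFO networks are given in [11], [12]. Andrews [13] showed that FIFO networks can be unstable at arbitrarily small loads, and deciding stability is stated as open in [4], [8]. In adversarial queuing, where routes are not fixed, the topologies that are stable at all loads below one have been characterized [14].

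We use several existing tools: the time-stopping method [15], the fixpoint theorem of [1], the formulation of a fixpoint as a linear program [4], [8], the backward tracing of dates [7], and the use of the token level of a source [4], [16]. The new elements are inequality (8), the fixpoint it defines, and the matching trajectories.

## 4 LagTFA

### 4.1 Definition of LagTFA

LagTFA keeps one number $y_k\ge0$ per server. For a root $j$, let $\mathcal P_j(y)$ be the set of vectors $d\ge0$ indexed by $\mathcal T_j$ such that
$$r_fd_\sigma\le b_f\qquad\text{if }\sigma\text{ starts at the source of }f,\tag{2}$$
$$R_kd_\sigma+\Lambda_\sigma(d)\le R_kT_k+y_k\qquad\text{if }\sigma\text{ starts at server }k.\tag{3}$$
The variable $d_\sigma$ represents the delay, at the first node of $\sigma$, of the data that is now reaching $j$ along $\sigma$. For a server $j$ and a sink $e$, define
$$\Phi_j(y)=\max_{d\in\mathcal P_j(y)}\Lambda_j(d),\qquad \mathcal D_j(y)=T_j+\frac{y_j}{R_j},\qquad \mathcal D_e(y)=\max_{d\in\mathcal P_e(y)}\ \sum_{\sigma\text{ starting at a server}}d_\sigma.\tag{4}$$
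If the term $\Lambda_\sigma(d)$ is deleted from (3), the equation $y=\Phi(y)$ becomes (1).

> **Algorithm 1 (LagTFA).** Start from $y=0$. In each round, choose a set of servers and replace $y_j$ by $\Phi_j(y)$ for all of them simultaneously. Choose every server infinitely often.

We also consider the linear program
$$\text{maximize }\sum_jy_j\quad\text{subject to}\quad 0\le y_j\le\Lambda_j(d^j),\quad d^j\in\mathcal P_j(y)\quad\text{for all servers }j.\tag{5}$$
It has polynomial size, and its feasible vectors $y$ are exactly those of $\mathrm{Low}(\Phi)$.

### 4.2 Correctness of LagTFA

**Theorem 1.** *Let $R\ge\rho$.*

1. *If $\mathrm{Low}(\Phi)$ is bounded, then $\Phi$ has a unique fixpoint $\bar y$. It is the limit of Algorithm 1 and the optimal $y$ in (5). Otherwise both the iterates and (5) are unbounded.*
2. *If $\mathrm{Low}(\Phi)$ is bounded, then $D_j^*\le\mathcal D_j(\bar y)$ for every server and sink $j$.*
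3. *If (1) has a nonnegative solution, then $\mathrm{Low}(\Phi)$ is bounded, and these bounds are at most the per-server and end-to-end bounds given by (1).*

We first define the quantity that $y_j$ bounds. Suppose that a function $\delta_v\ge0$ is given at every source and server, and put $\varphi_v(t)=t-\delta_v(t)$.

The *trace* of root $j$ at time $t$ is a vector $d$ indexed by $\mathcal T_j$, defined as follows. For the path with no edge, set $u_{(j)}=t$. If $\sigma$ consists of an edge $\ell$ leaving $v$, followed by the path $\sigma'$, set
$$t_\sigma=u_{\sigma'}-p_\ell,\qquad d_\sigma=\delta_v(t_\sigma),\qquad u_\sigma=t_\sigma-d_\sigma.\tag{6}$$
The *lag* at $j$ is $Y_j(t)=\Lambda_j(d)$.

Let $\sigma_f$ be the segment from the source of $f$ to $j$. Then $u_{\sigma_f}$ equals $t-p(\sigma_f)$ minus the sum of $d_\sigma$ over the suffixes $\sigma$ of $\sigma_f$. Therefore
$$\sum_{f\text{ at }j}r_fu_{\sigma_f}=\rho_jt-\gamma_j-Y_j(t),\qquad\text{where }\gamma_j=\sum_{f\text{ at }j}r_f\,p(\sigma_f).\tag{7}$$

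Now take a trajectory. At a server $j$, let $\varphi_j(t)$ be the largest $u\le t$ with $A_j(u)\le O_j(t)$. This function is nondecreasing, and $0\le\delta_j(t)\le t^+$. By (M2) and monotonicity, $O_{f,j}(t)=A_{f,j}(\varphi_j(t))$ for every $f$.

At the source of $f$, let $r_f\delta_f(t)$ be the token level:
$$r_f\delta_f(t)=\inf_{s\le t}\big[b_f+r_f(t-s)-O_f(t)+O_f(s)\big]\in[0,b_f].$$

**Lemma 1.** *For every server $j$ and time $t$, with $u=\varphi_j(t)$, there is $s\le u$ such that*
$$R_j\delta_j(t)+Y_j(u)\le R_jT_j+Y_j(s).\tag{8}$$

*Proof.* For $t_1\le t_2$, restricting the infimum that defines $\delta_f(t_2)$ to $s\le t_1$ gives
$$O_f(t_2)-O_f(t_1)\le r_f\big(\varphi_f(t_2)-\varphi_f(t_1)\big).$$
In the trace of $j$ at any time $\tau$ we have $A_{f,j}(\tau)=O_f(t_{\sigma_f})$, and $t_{\sigma_f}$ is nondecreasing in $\tau$. Hence an increment of $A_{f,j}$ is at most $r_f$ times the corresponding increment of $u_{\sigma_f}$. By (7),
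$$A_j(u)-A_j(s)\le\rho_j(u-s)+Y_j(s)-Y_j(u)\qquad\text{for all }s\le u.$$

Take $s$ from (M3). Since $A_j(s)\le O_j(t)$, we have $s\le u$. Using $O_j(t)=A_j(u)$ and $\rho_j\le R_j$, we obtain
$$R_j(t-s-T_j)\le R_j(u-s)+Y_j(s)-Y_j(u),$$
which is (8). ∎

*Proof of Theorem 1.* By Lemma 5, Proposition 1 applies to $\Phi$. Both are in Section 7.

1) If $y\in\mathrm{Low}(\Phi)$ and one round gives $y'$, then $y\le y'\le\Phi(y)\le\Phi(y')$. So the iterates increase and stay in $\mathrm{Low}(\Phi)$. If they are bounded, their limit is a fixpoint, because $\Phi$ is continuous and every server is updated infinitely often. Item 1 now follows from Proposition 1.

2) Fix $p$, a trajectory and a horizon $H>0$. Let $y_k=\sup_{t\le H}Y_k(t)$, which is finite. Let $d$ be the trace of a root $j$ at a time $t\le H$. It satisfies (2).

Suppose that $\sigma$ starts at server $k$. Whenever $\pi\sigma\in\mathcal T_j$, coordinate $\pi$ of the trace of $k$ at time $u_\sigma$ equals $d_{\pi\sigma}$. The other coordinates of that trace are nonnegative, so $\Lambda_\sigma(d)\le Y_k(u_\sigma)$. Lemma 1 at time $t_\sigma$ then gives (3). Thus $d\in\mathcal P_j(y)$.

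It follows that $y\le\Phi(y)$, and so $y\le\bar y$. Since $H$ is arbitrary, $Y_k\le\bar y_k$ at all times, and every trace of a root $j$ lies in $\mathcal P_j(\bar y)$.

At a server, (8) gives $\delta_j\le\mathcal D_j(\bar y)$. At a sink $e$ of $f$, we have $A_{f,e}(t)=O_f(t-p(\sigma_f)-\sum d_\sigma)$, where the sum is over the segments that start at a server. This sum is at most $\mathcal D_e(\bar y)$.

3) Constraint (3) implies $d_\sigma\le\mathcal D_k(y)$. So for $y\in\mathrm{Low}(\Phi)$, the vector $(\mathcal D_k(y))_k$ satisfies (1) with $\le$ in place of $=$. By Proposition 1, applied to the right side of (1), it is at most the solution of (1). Finally, $\mathcal D_e(y)$ is at most the sum of the $\mathcal D_k(y)$ along the path to $e$. ∎

## 5 Exactness of LagTFA

**Theorem 2.** *Let the network be fully loaded.*

1. *If $\mathrm{Low}(\Phi)$ is bounded, then $D_j^*=\mathcal D_j(\bar y)$ for every server and sink $j$. Otherwise the network is not uniformly stable.*
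2. *If the network is also locally tree-like, then for every $p$ we have $D_j(p)=\mathcal D_j(\bar y)$ in the first case, and the network is unstable in the second.*

The idea is to make (8) tight. Suppose that the input of a server once had a large lag, and that the server forwarded the late data as soon as it came. The server is then ahead of its guarantee. At full load this advance never expires. The server may use it later to hold data back, which creates a lag at the next servers.

We give the construction for general $R\ge\rho$, because Section 6 needs it.

### 5.1 Experiments

Fix $\varepsilon\in(0,1]$ such that $(1+\varepsilon)^{h+1}\rho_v\le c_v$ for all $v$. The *tent* of height $x$ and apex $a$ is the function
$$\tau\mapsto\big(\min\{x+\tau-a,\ x-\varepsilon(\tau-a)\}\big)^+.$$
It vanishes outside $[a-x,\,a+x/\varepsilon]$.

An *experiment* $E$ consists of a root $j$, a time $t$, a vector $d\ge0$ indexed by $\mathcal T_j$, and a window $J$. The window is a closed interval centred at $t$, of half-length greater than $|d|/\varepsilon$. For $w\in\mathcal W_j$, the *slot* $(E,w)$ is the interval $J-p(w)$, attached to the first node of $w$.

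For each $\sigma\in\mathcal T_j$, the experiment places a tent of height $d_\sigma$ at the first node of $\sigma$, with apex
$$t-p(\sigma)-\sum_{\sigma'\in\mathcal T_j\text{ proper suffix of }\sigma}d_{\sigma'}.$$
This tent is supported in the interior of the slot $(E,\sigma)$.

A family of experiments is *separated* if:

- all slots lie in $(0,\infty)$, and every bounded interval meets finitely many of them;
- each slot $(E,\sigma)$ with $\sigma\in\mathcal T_j$ is disjoint from all other slots attached to the same node.

Given a separated family, let $\delta_v$ now be the sum of the tents at $v$, and let $\varphi_v(t)=t-\delta_v(t)$. Traces and lags are defined from these functions by (6). Along each route, define successively
$$O_f(t)=r_f\,\varphi_f(t)^+,\qquad O_{f,k}(t)=A_{f,k}(\varphi_k(t)).\tag{9}$$

**Lemma 2.** *Consider a separated family whose vectors satisfy (2). Assume that for each experiment $E$, with vector $d$, and each $\sigma$ with $d_\sigma>0$ that starts at a server $k$, the following holds. There are $H\ge 0$ and an experiment with root $k$, time $s$ and vector $d'$ such that the slot $(E,\sigma)$ lies in $[s,s+H]$ and*
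$$\rho_kd_\sigma+\Lambda_\sigma(d)+(R_k-\rho_k)H\le R_kT_k+\Lambda_k(d').\tag{10}$$
*Then (9) is a trajectory.*

*Moreover, suppose that some experiment has a sink $e$ as its root and a vector $d$ whose source coordinate is zero. Then the delay at $e$ is at least $|d|$. If the only nonzero coordinate of $d$ starts at server $k$, then the delay at $k$ is also at least $|d|$.*

*Proof.* The tents at a node have disjoint supports. So $\varphi_v$ is continuous, with slopes in $\{0,1,1+\varepsilon\}$. The functions (9) are therefore continuous and nondecreasing, and (M4) holds by the choice of $\varepsilon$. Condition (M2) holds by construction. Condition (M1) holds because $0\le r_f\delta_f\le b_f$.

*Lags.* Let $E$ have root $j$, time $t$ and vector $d$. On a slot $(E,w)$, the function $\delta_v$ is the tent of $w$ if $w\in\mathcal T_j$, and is zero otherwise. In both cases $\varphi_v$ maps the slot into itself. By induction in (6), the trace of $j$ at time $t$ meets every tent of $E$ at its apex. Hence
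$$Y_j(t)=\Lambda_j(d).$$
Next let $\sigma\in\mathcal T_j$ start at server $k$, and let $u$ lie in the slot $(E,\sigma)$. By the same induction, the trace of $k$ at time $u$ stays in the slots $(E,\pi\sigma)$ with $\pi\in\mathcal T_k$. Bounding each tent by its height gives
$$Y_k(u)\le\Lambda_\sigma(d).$$
All these traces reach the sources inside slots, hence at positive times. So (7) and (9) give
$$A_k(u)=\rho_ku-\gamma_k-Y_k(u)\tag{11}$$
when $u$ lies in such a slot, and also when $u$ is the time of an experiment with root $k$.

*Service.* If $\delta_k(\tau)=0$, then (M3) holds at time $\tau$ with $s=\tau$. Otherwise $\tau$ and $u=\varphi_k(\tau)$ lie in a slot $(E,\sigma)$ with $d_\sigma>0$, and $\tau-u\le d_\sigma$. Take $s$ and $d'$ from the hypothesis. Then $s\le u$, so $O_k(\tau)=A_k(u)\ge A_k(s)$. By (11), (10) and $\tau-s\le H$,
$$O_k(\tau)-A_k(s)\ge\rho_k(\tau-s)-\rho_kd_\sigma-\Lambda_\sigma(d)+\Lambda_k(d')\ge R_k(\tau-s-T_k).$$
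This proves (M3).

*Delays.* In the experiment at the sink $e$ of flow $f$, we have $A_{f,e}(t)=O_f(t-p(\sigma_f)-|d|)$. The argument of $O_f$ is interior to a slot on which $O_f$ has slope $r_f>0$. So the delay at $e$ is at least $|d|$.

If $d_\sigma$ is the only nonzero coordinate, then $Y_k=0$ on the slot $(E,\sigma)$, and $A_k$ has slope $\rho_k>0$ there. At the apex $a$ we have $O_k(a)=A_k(a-|d|)$. So the delay at $k$ is at least $|d|$. ∎

### 5.2 Scheduling the Experiments

A *plan* gives, for rounds $i=0,1,\dots$, a vector $d^{i,j}\ge0$ for every root $j$, with $d^{0,j}=0$. It also gives numbers $1\le L_0\le L_1\le\cdots$ with $|d^{i,j}|\le L_i$.

**Lemma 3.** *There is a constant $C$, depending only on the routes and on $\varepsilon$, with the following property. For every plan with finitely many rounds, there are propagation delays $p$ and a separated family such that:*

1. *every experiment has a round $i$, a root $j$ and the vector $d^{i,j}$, and every pair $(i,j)$ occurs;*
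2. *if $E$ has round $i\ge1$ and root $j$, and $\sigma\in\mathcal T_j$ starts at server $k$, then the slot $(E,\sigma)$ lies in $[s,s+CL_i]$, where $s$ is the time of an experiment of round $i-1$ with root $k$.*

*If the network is locally tree-like, then $p$ may be prescribed, with $C$ depending on $p$.*

*Proof.* Windows of round $i$ have length $4L_i/\varepsilon$.

*Locally tree-like case.* Let $P$ be the largest $p(w)$ over all the sets $\mathcal W_j$. The window $J$ and all slots of an experiment lie in the block $J+[-P,0]$. Use one experiment per pair $(i,j)$. Place the blocks in $(0,\infty)$ in the order of the rounds, with unit gaps.

Slots of different experiments are then disjoint. Within an experiment, the slot of a segment is the only slot at its node. Rounds $i-1$ and $i$ together last at most $CL_i$ for a suitable $C$, which gives item 2.

*General case.* Give the edges distinct powers of $3$ as weights $a_\ell$, and let $a(w)$ be the total weight of a walk. A walk $w\in\mathcal W_j$ uses each edge at most twice. If $a(w)=a(\sigma)$ for a segment $\sigma$, uniqueness of base-3 digits shows that $w$ uses exactly the edges of $\sigma$, once each. Since $\sigma$ is a simple path, $w=\sigma$.

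Let $M$ be the largest $a(w)$ over all the sets $\mathcal W_j$, and let $N$ be the last round. Place intervals $J_{i,j,q}$ of length $4L_i/\varepsilon$, for $q=0,\dots,M$, in the order of the rounds and with unit gaps, inside some interval $(0,K)$. Set $p_\ell=Ka_\ell$.

For each pair $(i,j)$ and each integer $m$ with $(i+1)M\le m\le(N+1)M$, use an experiment with window $mK+J_{i,j,q}$, where $q=m\bmod(M+1)$. Its slots are
$$(m-a(w))K+J_{i,j,q}\subset(0,\infty).$$
If two slots meet, they have the same $(i,j,q)$ and satisfy $m-a(w)=m'-a(w')$. Then $m\equiv m'\pmod{M+1}$ and $|m-m'|\le M$. So $m=m'$ and $a(w)=a(w')$. If one of the two walks is a segment, they are equal. The family is therefore separated.

For item 2, put $m'=m-a(\sigma)$. Then $iM\le m'\le(N+1)M$, so there is an experiment of round $i-1$ with root $k$ and index $m'$. Its time precedes the slot. The distance from this time to the end of the slot is at most the length occupied in $(0,K)$ by rounds $i-1$ and $i$. This length is at most $CL_i$, with $C$ independent of the plan and of $K$. ∎

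**Remark.** Suppose that servers are output ports and that no path from a source to a sink visits a device twice. Then the weights can be given to the physical lines instead of the edges, because a walk with the same endpoints and the same lines as a segment is that segment.

Call a plan *valid* if its vectors satisfy (2) and if, for $i\ge1$ and every $\sigma$ with $d^{i,j}_\sigma>0$ that starts at a server $k$,
$$\rho_kd^{i,j}_\sigma+\Lambda_\sigma(d^{i,j})+(R_k-\rho_k)CL_i\le R_kT_k+\Lambda_k(d^{i-1,k}).\tag{12}$$
By Lemmas 2 and 3, every finite valid plan is realized by a trajectory.

### 5.3 Proof of Theorem 2

Let $y^i=\Phi^i(0)$ and fix $N$. For each server $j$ and $1\le i\le N+1$, let $d^{i,j}\in\mathcal P_j(y^{i-1})$ attain $\Phi_j(y^{i-1})$. Then $\Lambda_j(d^{i,j})=y^i_j$, also for $i=0$. Since $R=\rho$, condition (12) is exactly (3).

Let all vectors at sinks be zero, except for one vector in round $N+1$.

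- To bound the delay at a sink $e$, take a vector that attains $\mathcal D_e(y^N)$ and set its source coordinate to zero.
- To bound the delay at a server $k$, take a segment from $k$ to a sink. Give it the value $T_k+y^N_k/R_k$, and set all other coordinates to zero.

In both cases the plan is valid. Hence $D_j^*\ge\mathcal D_j(y^N)$ for every root $j$ and every $N$. In the locally tree-like case the same holds for $D_j(p)$, for every $p$.

If $\mathrm{Low}(\Phi)$ is bounded, then $y^N\to\bar y$, and continuity of $\mathcal D_j$ together with Theorem 1 gives equality. Otherwise $y^N_k\to\infty$ for some server $k$, whose delay is then unbounded. ∎

The theorem also describes the bounds below full load.

**Corollary 1.**

1. *Let $\rho_j\le R_j<c_j$ at all servers, and let $\mathrm{Low}(\Phi)$ be bounded. At each server with $R_j>\rho_j$, add a one-hop flow of rate $R_j-\rho_j$ and burstiness zero. The LagTFA bounds of the original network equal the values $D_j^*$ of this completed network.*
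2. *Fix all parameters except $R$, and let $\mathrm{Low}(\Phi)$ be bounded at $R=\rho$. As $R$ decreases to $\rho$, each $D_j^*$ tends to its full-load value.*

*Proof.* 1) The new flows only add variables that (2) forces to zero. So $\Phi$ and the $\mathcal D_j$ do not change, and Theorem 2 applies to the completed network.

2) A trajectory for $R\ge\rho$ is also a trajectory for $\rho$, which gives the upper bound. For the lower bound, multiply the vectors of the finite plan above by $1-\eta$, where $0<\eta<1$. The new plan is valid as soon as $(R_k-\rho_k)CL_{N+1}\le\eta\rho_kT_k$ for all $k$. Hence $\liminf D_j^*$ is at least $1-\eta$ times the full-load value of $\mathcal D_j(y^N)$, for every $\eta$ and $N$. ∎

## 6 When Is Local Stability Sufficient?

Let $\Psi_R$ be the map $\Phi$ with all $b_f$ and $T_k$ replaced by zero, and put $\Psi=\Psi_\rho$. The map $\Psi$ depends only on the routes and flow rates. Define
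$$\kappa=\max\{\lambda\ge0:\ \Psi(y)\ge\lambda y\text{ for some }y\ge0,\ y\ne0\}.$$
The maximum exists because $\Psi$ is continuous and positively homogeneous.

**Theorem 3.** *Fix all parameters except the service rates $R$ and the propagation delays.*

1. *If $\kappa<1$, the network is uniformly stable for every $R\ge\rho$.*
2. *If $\kappa=1$, it is uniformly stable for every $R>\rho$, but not for $R=\rho$.*
3. *If $\kappa>1$, there is $\eta>0$ such that it is not uniformly stable for any $R$ with $\rho\le R\le(1+\eta)\rho$.*

*For a locally tree-like network and any fixed $p$, the same statements hold with "stable" in place of "uniformly stable", and $\eta$ may depend on $p$. For any network with rational flow rates, the case that applies can be found in polynomial time.*

The boundary case needs one more lemma.

**Lemma 4.** *If $R>\rho$ and $y\le\Psi_R(y)$ for some nonzero $y\ge0$, then $\kappa>1$.*

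*Proof.* Since $\Psi_R\le\Psi$, the vectors $y^{(m)}=\Psi^m(y)$ increase with $m$. Call a vector $d\ge0$ on $\mathcal T_j$ *weakly feasible* if its source coordinates vanish and
$$\rho_kd_\sigma+\Lambda_\sigma(d)\le y_k$$
for every $\sigma$ with $d_\sigma>0$ that starts at a server $k$.

We claim that if $j$ is a server and $d$ is weakly feasible and supported on segments with at most $m$ edges, then $\Lambda_j(d)\le y_j^{(m)}$. This is clear for $m=0$. Let $m\ge1$, and let $\sigma\in\mathcal T_j$ start at server $k$. Define $d^\sigma$ on $\mathcal T_k$ by $d^\sigma_\pi=d_{\pi\sigma}$ if $\pi\sigma\in\mathcal T_j$, and by zero otherwise.

When $\pi\sigma\in\mathcal T_j$ starts at a server, $\Lambda_\pi(d^\sigma)=\Lambda_{\pi\sigma}(d)$. So $d^\sigma$ is weakly feasible, and it is supported on segments with at most $m-1$ edges. By induction,
$$\Lambda_\sigma(d)=\Lambda_k(d^\sigma)\le y_k^{(m-1)}.$$
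Thus $d$ satisfies those constraints defining $\Psi_j(y^{(m-1)})$ for which $d_\sigma=0$. It satisfies the others because $y\le y^{(m-1)}$. This proves the claim.

Now let $d^j$ attain coordinate $j$ of $\Psi_R(y)$. If $d^j_\sigma>0$, then $\rho_kd^j_\sigma+\Lambda_\sigma(d^j)<y_k$, because $\rho_k<R_k$. Hence, for some $\lambda>1$, all the vectors $\lambda d^j$ are weakly feasible. The claim gives $y^{(h)}\ge\lambda y$.

Put $\mu=\lambda^{1/h}$ and $z=\sum_{m=0}^{h-1}\mu^{-m}y^{(m)}$. Since $\Psi$ is superadditive and homogeneous,
$$\Psi(z)\ge\mu\sum_{m=1}^{h}\mu^{-m}y^{(m)}\ge\mu z.$$
So $\kappa\ge\mu>1$. ∎

*Proof of Theorem 3.* **Part A: $\kappa\le1$.** By Lemma 5, $\mathrm{Low}(\Phi)$ is bounded at $R=\rho$ exactly when $\kappa<1$. Theorem 2 then gives the statements at full load. Item 1 follows because increasing $R$ only removes trajectories. If $\kappa=1$ and $R>\rho$, Lemmas 4 and 5 show that $\mathrm{Low}(\Phi)$ is bounded, and Theorem 1 applies.

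**Part B: $\kappa>1$.** Let $y\ne0$ satisfy $\Psi(y)\ge\kappa y$, and put $\mu=\sqrt\kappa$. In this part, $\Phi(0)$ is taken at $R=\rho$. Scale $y$ so that $y\le\Phi(0)/2$.

For each server $j$, let $d^j$ attain $\Psi_j(y)$. Choose a server $k_0$ with $y_{k_0}>0$ and a segment from $k_0$ to a sink $e$. Let $d^e$ equal $y_{k_0}/\rho_{k_0}$ on this segment and zero elsewhere. Put $d^j=0$ at the other sinks.

We define a plan as follows.

- In round 1, each server $j$ uses half of a vector that attains $\Phi_j(0)$, and sinks use zero.
- In round $i\ge2$, each root $j$ uses $\mu^{i-3}d^j$.

We may take $L_i=C'\mu^i$ for a constant $C'$. In round 1, condition (12) holds if $(R_k-\rho_k)CL_1\le\rho_kT_k/2$. For $i\ge2$,
$$\rho_kd^{i,j}_\sigma+\Lambda_\sigma(d^{i,j})\le\mu^{i-3}y_k\quad\text{if }d^{i,j}_\sigma>0,\qquad\text{and}\qquad\Lambda_k(d^{i-1,k})\ge\mu^{i-2}y_k.$$
The first inequality also shows that only servers with $y_k>0$ occur in (12). So (12) holds in all rounds $i\ge2$ if, at these servers,
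$$(R_k-\rho_k)CC'\mu^3\le(\mu-1)y_k.$$

These conditions hold for all $R$ close enough to $\rho$, independently of the number of rounds. Stopping the plan after round $i\ge2$ gives a trajectory with delay at least $\mu^{i-3}y_{k_0}/\rho_{k_0}$ at $k_0$. This tends to infinity. In the locally tree-like case, all these trajectories use the prescribed $p$.

**Part C: deciding the case.** We have $\kappa\ge1$ exactly when $y\le\Psi(y)$ has a solution $y\ge 0$ with $\sum_j y_j=1$. As in (5), this is a linear program.

Call $y\ge 0$ a *witness* if $y\ne0$ and $\Psi_j(y)>y_j$ wherever $y_j>0$. Then $\kappa>1$ exactly when a witness exists. Maintain a set $S$ that contains the support of every witness, starting with all servers.

For $j\in S$, test by linear programming whether some $y\ge0$ supported in $S$ satisfies $y\le\Psi(y)$ and $y_j+1\le\Psi_j(y)$. If the test fails, homogeneity shows that no witness has $y_j>0$. In that case remove $j$ from $S$ and start again.

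If $S$ becomes empty, there is no witness. If $S$ is nonempty and all tests succeed, the sum of their solutions is a witness by superadditivity. At most $n^2$ tests are made. ∎

## 7 Background: Fixpoints of Concave Maps

The following result is Corollary 1 of [1], whose proof builds on a lemma of [4].

**Proposition 1.** *Let $F:\mathbb R_+^n\to\mathbb R_+^n$ be isotone and concave, with $F(0)>0$. If $\mathrm{Low}(F)$ is bounded, then $F$ has a unique fixpoint, which is the largest element of $\mathrm{Low}(F)$. Otherwise $F$ has no fixpoint.*

**Lemma 5.**

1. *The maps $\Phi_j$ and $\mathcal D_j$ are continuous, isotone, concave and positively homogeneous in $(y,b,T)\ge0$. In particular, $\Psi_R$ is superadditive.*
2. *Under the assumptions of Section 2, $\Phi(0)>0$.*
3. *$\mathrm{Low}(\Phi)$ is unbounded if and only if $y\le\Psi_R(y)$ for some nonzero $y\ge0$.*

*Proof.* 1) The programs in (4) are feasible and bounded, and $(y,b,T)$ enters only their right sides, linearly and with nonnegative coefficients. By duality, each value is the minimum of finitely many linear forms in $(y,b,T)$ with nonnegative coefficients.

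2) At server $j$, take a flow $f$ with $b_f>0$. Since all $T_k>0$, a vector with a small positive value on $\sigma_f$ and zero elsewhere lies in $\mathcal P_j(0)$.

3) If $y\le\Psi_R(y)$, then all positive multiples of $y$ lie in $\mathrm{Low}(\Phi)$, because $\Psi_R\le\Phi$. Conversely, let $y^m\le\Phi(y^m)$ with $\|y^m\|\to\infty$. Divide by $\|y^m\|$ and pass to a convergent subsequence. By item 1, the limit $y$ has norm one and satisfies $y\le\Psi_R(y)$. ∎

## 8 Illustration

### 8.1 Rings

The ring theorems of [8], [9], [10] allow general multiplexing but require loads below one. For FIFO we can include full load.

**Corollary 2.** *Let the flows be unicast, and let all edges between servers have the form $(j-1,j)$ modulo $n$. Then $\kappa<1$, so the ring is uniformly stable for every $R\ge\rho$.*

*Proof.* Suppose that $0\ne y\le\Psi(y)$. Since $\rho(\pi\sigma)\le\rho(\pi)$, the constraint of the segment $(j-1,j)$ gives $\Psi_j(y)\le y_{j-1}$. If there is no such segment, $\Psi_j(y)=0$. Hence $y$ is constant and positive.

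Let $f$ be a flow that crosses the largest number of servers, and let $j-1$ be its last server. Take $d$ attaining $\Psi_j(y)$. Let $\sigma$ be the shortest segment with $d_\sigma>0$, and let $k$ be its first server.

The segment $\sigma$ has no more servers than $f$, so $f$ crosses $k$. But $f$ does not use the edge $(j-1,j)$, so $\rho(\sigma)<\rho_k$. Therefore
$$y_j\le\Lambda_j(d)\le\rho(\sigma)d_\sigma+\Lambda_\sigma(d)<\rho_kd_\sigma+\Lambda_\sigma(d)\le y_k,$$
a contradiction. ∎

### 8.2 Uniform Traffic on Regular Graphs

Let $h\ge2$. Take a directed graph of servers in which every in-degree and out-degree equals $g$, with no directed cycle shorter than $h$. Place one flow with parameters $(r,b)$ on every path of $h$ servers, and give all servers the parameters $(R,T)$. Each server has load $\rho=hg^{h-1}r$. The case $g=1$, $h=n-1$ has the routes of the ring studied in [1].

**Corollary 3.** *At full load, every server has*
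$$D_j^*=hT+\Big(h-\frac{(h-1)^2}{hg}\Big)\frac br.$$
*This value is an upper bound for every $R\ge\rho$.*

*Proof.* Put $B=hg^{h-1}b$ and $\theta=(h-1)/(hg)$. The flows that contain a given path of $m$ servers have total rate $(h-m+1)g^{h-m}r$. So extending such a path by one server multiplies this rate by at most $\theta$, with equality for $m=1$.

Let all coordinates of $y$ equal $y_0\ge B$. The program for $\Phi_j$ splits over the edges that enter $j$. Flows that start at $j$ contribute $B/h$.

For an edge $(k,j)$ from a server, let $x\le\theta B$ be the contribution of the segments that start at sources and end with this edge. By constraint (3) for $(k,j)$, the edge contributes at most
$$x+\theta(\rho T+y_0-x)\le\theta B+\theta(\rho T+y_0-\theta B).$$
This value is attained by setting all source coordinates to $b/r$, making the constraint of $(k,j)$ tight, and setting the other coordinates to zero.

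Summing over the $g$ edges gives $\Phi_j(y)=B+(1-1/h)(\rho T+y_0-\theta B)$. The fixpoint is $y_0=(h-1)\rho T+(h-(h-1)\theta)B$, which is at least $B$. Theorem 2 gives the formula, and increasing $R$ only removes trajectories. ∎

On these networks, (1) has a nonnegative solution only if $\rho/R<2/(h-1)$. The true per-server delay stays finite up to full load and grows linearly with $h$. On a fully loaded ring with $n\ge2h-1$, it equals $hT+(2-1/h)\,b/r$ for every choice of propagation delays.

### 8.3 Two Networks That TFA Does Not Distinguish

Take four servers, indexed modulo 4, and four flows of rate 1. With routes $(i,i+1,i+2,i+3)$, the network is a ring and is stable at full load. With routes $(i,i+1,i+3,i+2)$ and symmetric parameters, (1) reduces to the same scalar equation.

In the second network every edge carries one flow. Allow also a one-hop flow at each server, so that the common load is $\rho\ge4$, and put $q=1-1/\rho$.

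Let $y$ be the all-ones vector. Along one flow, let $S_m$ be the sum of the variables at its first $m$ servers. The constraints defining $\Psi$ read $S_m\le qS_{m-1}+1/\rho$, so the largest value of $S_m$ is $1-q^m$. Each server receives flows that have crossed one, two and three servers. The all-ones vector is therefore an eigenvector of $\Psi$, and monotonicity gives
$$\kappa=3-q-q^2-q^3.$$
For $\rho=4$ this is $81/64$. It decreases through 1 at $\rho\approx5.28$, so all three cases of Theorem 3 occur.

To obtain a locally tree-like example, use the voltage construction [17] with the weights of Lemma 3. Take $M+1$ copies of every node and flow, and let edge $\ell$ lead from copy $m$ to copy $m+a_\ell$ modulo $M+1$. The base-3 argument shows that this network is locally tree-like, and the computation of $\kappa$ is unchanged. For $\rho=4$, it is unstable with zero propagation delays at some loads strictly below one.

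Four hops is the minimum for unicast flows. Indeed, let $\Psi(y)\ge\kappa y$ with $y\ne0$, and put $x_j=y_j/\rho_j$. The constraints give $d_\sigma\le x_k$ when $\sigma$ starts at server $k$. Using also $2x_kx_j\le x_k^2+x_j^2$, we obtain
$$\kappa\sum_j\rho_jx_j^2\le\sum_fr_f\sum_{k\text{ before }j\text{ on }f}x_kx_j\le\frac{h-1}2\sum_j\rho_jx_j^2.$$
So $\kappa\le1$ whenever $h\le3$.

## 9 Conclusion

Adding one term to the constraints behind TFA gives an analysis that still needs no cuts and is solved in polynomial time. For fully loaded fluid FIFO networks with min-plus rate-latency service curves, no analysis that ignores propagation delays can improve on it. The same map decides whether loads below one are enough for uniform stability.

We have not determined the exact delays at a given load below one, or for prescribed propagation delays on networks that are not locally tree-like. Exact results for strict service curves and for packetized traffic also remain to be found.
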